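# Truthful Generalized Equilibrium Seeking for Strongly Monotone Aggregative Games Is Exponentially Hard Without Payments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium-seeking algorithms are executed by selfish agents, who may prefer not to follow them. We study the cost of removing this incentive in strongly monotone average aggregative games with $N$ agents, box strategy sets and $m$ shared capacity constraints. Consider a protocol without payments that returns a feasible $\varepsilon_0$-approximate generalized Nash equilibrium, variational or not, and in which a false cost function gains an agent at most $\varepsilon_0$. For a small absolute constant $\varepsilon_0$, we prove that it needs $2^{\Omega(m)}$ bits of communication and $2^{\Omega(m)}$ gradient evaluations in the worst case. This holds at constant condition number, even with randomization and a trusted coordinator. With such a coordinator and $N$ at least a constant times $m$, a quota protocol attains $2^{O(m)}\log N$ rounds. If instead the multipliers are charged as prices and demand responds to them, a distributed tracking algorithm converges linearly to the variational equilibrium. On a doubly stochastic digraph with mixing time $\tau$, no deviation from it gains more than $O(\tau\log N/N)$.

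## I. Introduction

Generalized Nash equilibrium (GNE) problems describe selfish agents that share limited resources. In aggregative games, each cost depends on the other agents only through an average, so an equilibrium can be computed over a network by tracking that average. Carnevale, Fabiani, Fele, Margellos and Notarstefano [1] showed that this can be done at a linear rate. Their Primal-Dual TRADES algorithm reaches the variational GNE (v-GNE) of a strongly monotone game with full-row-rank coupling constraints and no local constraints.

Such guarantees assume that the agents are selfish in the game but obedient in the algorithm. An agent can, however, corrupt the variables it transmits, or run the algorithm with a false cost function. The second deviation cannot be detected, and with coupling constraints its gain does not vanish in large populations (Section VI). A game usually has many GNEs, so one might hope that another algorithm selects one that is both easy to compute and hard to manipulate. We show that, without payments, no algorithm does so for all strongly monotone games.

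### A. Related work

Aggregate tracking was used for Nash equilibrium seeking in [2] and for v-GNE seeking in [3]–[5]. Recent methods handle nonlinear coupling constraints [6], [7] and non-variational equilibria [8]. Their convergence guarantees assume obedient agents. The dependence of the v-GNE on the scale of individual costs is discussed in [9].

For cooperative optimization, obedience can be encouraged by taxes [10], [11] or by injected noise [12]. Closest to our setting are the approximately truthful mediators for large games in [13] and for aggregative games in [14]. These works do not treat coupling constraints. Truthfulness is known to make some combinatorial approximation problems intractable [15], and finding envy-free Pareto-optimal lotteries is PPAD-hard [16]. We know of no earlier lower bound for truthful GNE seeking.

We borrow several ideas. Our reduction uses a discrete envelope argument in the tradition of [17], and interpolated preferences also appear in [16]. Our quota protocol combines quantity rationing [18], the exponential mechanism [19] and a grid search as in [14]. Our priced algorithm uses the tracker and time-scale separation of [1], price-taking in large markets [20] and message clipping as in [21].

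### B. Contributions

The main contribution is a reduction (Theorem III.1): a protocol without payments that is accurate and truthful on strongly monotone games computes approximate fixed points of *arbitrary* Lipschitz self-maps of the cube. Exponential lower bounds follow (Theorem III.2).

Two positive results locate the source of this difficulty. Truthful protocols without payments exist, given a coordinator and enough agents, and their cost is exponential only in $m$ (Theorem IV.1). Prices remove the exponential cost under a responsiveness condition, which the hard games satisfy (Theorem V.1). All results concern the model of Section II and are summarized in Table I.

| | Primal-Dual TRADES [1] | Lower bound | Algorithm 1 | Algorithm 2 |
|---|---|---|---|---|
| Payments | No | No | No | Yes, unless $m=0$ |
| Coordinator | No | Allowed | Yes | Only for billing |
| Output | v-GNE | Any $\varepsilon_0$-GNE | $\varepsilon$-GNE | v-GNE |
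| Gain from deviating | Can be constant | $\le\varepsilon_0$ | $\le\varepsilon$ | $O(\tau\log N/N)$ |
| Effort | Linear rate | $2^{\Omega(m)}$ | $(C/\varepsilon)^{2m}\log N$ rounds | Linear rate |
| Main conditions | Full row rank, no local sets | Worst case | $N\ge Cm\varepsilon^{-2}\ln(2/\varepsilon)$ | Assumption II.3 |

*Table I. Equilibrium seeking in strongly monotone aggregative games.*

### C. Paper organization

Section II introduces the model and a stability result. Section III proves the lower bounds, and Sections IV and V analyze the two algorithms. Section VI gives closed-form examples. Technical proofs are in the Appendix.

*Notation:* On each $\mathbb R^k$ we use $\langle y,z\rangle:=\frac1k\sum_\ell y_\ell z_\ell$, with its norm and its gradients. The unit cube thus has diameter one, and a strategy profile satisfies $\|x\|^2=\frac1N\sum_i\|x_i\|^2$. Inequalities, minima and absolute values of vectors are componentwise. $P_Y$ is the projection on $Y$, and $\mathbf 1$ is the all-ones vector. The constant $C$ may change from line to line. It depends only on $L$ below, or only on $M$ in Section III.

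## II. Mathematical preliminaries

### A. Problem definition and main assumptions

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in X:=[0,1]^n$. Let $\sigma(x):=\frac1N\sum_jx_j$ and $\sigma_{-i}(x):=\sigma(x)-x_i/N$. The game is

$$\forall i:\qquad \min_{x_i\in X}\ J_i(x_i,\sigma_{-i}(x))\quad\text{s.t.}\quad\sigma(x)\le b.\tag{1}$$

Fix $L\ge2$. We take $b_\ell\in[1/L,1-1/L]$ for $\ell\le m$ and $b_\ell=1$ for $\ell>m$, so there are $m$ coupling constraints. The actions available to agent $i$ form the set $\mathcal C_i(x_{-i}):=\{y\in X: y\le Nb-\sum_{j\ne i}x_j\}$.

**Definition II.1 (Regret and GNE).** The regret of agent $i$ at a feasible profile $x$ is

$$r_i(x):=J_i(x_i,\sigma_{-i}(x))-\min_{y\in\mathcal C_i(x_{-i})}J_i(y,\sigma_{-i}(x)).$$

A GNE is a feasible profile at which all regrets vanish. □

**Standing Assumption II.2 (Costs).** Each $J_i:X\times X\to\mathbb R$ is differentiable and $1$-strongly convex in its first argument. Both $J_i$ and $\nabla_1J_i$ are $L$-Lipschitz in each argument. The pseudo-gradient $F(x):=(\nabla_1J_i(x_i,\sigma_{-i}(x)))_i$ is $1$-strongly monotone on $X^N$. □

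We denote this class of games by $\mathcal G_L$. The map $F$ is $2L$-Lipschitz, so $2L$ bounds its condition number.

For a price $\lambda\in\mathbb R^n$, let $x(\lambda)$ be the unique Nash equilibrium on $X^N$ for the costs $J_i+\langle\lambda,x_i\rangle$. Adding the variational inequalities for two prices gives

$$\|x(\lambda)-x(\lambda')\|^2\le-\langle\lambda-\lambda',\sigma(x(\lambda))-\sigma(x(\lambda'))\rangle.\tag{2}$$

In particular, $x(\cdot)$ is $1$-Lipschitz. The v-GNE is $x^\star=x(\lambda^\star)$, where $\lambda^\star\ge0$ is supported on the first $m$ coordinates, $\sigma(x^\star)\le b$ and $\langle\lambda^\star,\sigma(x^\star)-b\rangle=0$. It exists and is unique [22]. The next condition is needed only for the priced algorithm.

**Assumption II.3 (Price responsiveness).** For a public $\lambda_{\max}\le L$, the set $\Lambda:=[0,\lambda_{\max}]^m\times\{0\}^{n-m}$ contains a multiplier $\lambda^\star$, and $\|x(\lambda)-x^\star\|\ge\|\lambda-\lambda^\star\|/L$ for all $\lambda\in\Lambda$. □

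Without local constraints, an inequality of this form follows from the rank condition of [1]. For $m=0$ the assumption holds trivially.

### B. Protocols and incentives

A *protocol* runs for a fixed number of synchronous rounds, after which each agent outputs an action. It may be randomized and may use a trusted coordinator. Only agent $i$ has access to $J_i$. We count two resources, in total over all agents and in the worst case:

- the *bits* transmitted, with self-delimiting messages and unlimited local computation;
- the *evaluations* of the pairs $(J_i,\nabla_1J_i)$, with unlimited communication.

**Definition II.4.** Consider a protocol whose output is always feasible when everyone follows it. On a given class of games, it is

- *$\varepsilon$-accurate* if $\mathbb E\,r_i\le\varepsilon$ for every agent;
- *$\varepsilon$-truthful* if no agent lowers its expected cost by more than $\varepsilon$ by running the protocol with another cost function, for which the game stays in the class, and playing the resulting output;
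- *$\varepsilon$-self-enforcing* if no agent lowers its expected cost by more than $\varepsilon$ by sending arbitrary messages, observing $x_{-i}$ and then choosing any action in $\mathcal C_i(x_{-i})$. □

The third property implies the first two. Our lower bounds use only the first two. They extend to algorithms that converge asymptotically, through the following lemma.

**Lemma II.5.** Let $x^\dagger$ be a GNE and let $x\in X^N$ satisfy $\max_i\|x_i-x_i^\dagger\|\le\kappa$. Put $\zeta:=L\sqrt n\,\kappa$. Then $x':=x/(1+\zeta)$ is feasible, $\max_i\|x_i'-x_i^\dagger\|\le2\zeta$, and $r_i(x')\le2L(N+3)\zeta$ for all $i$. □

### C. A key result on sparse perturbations

Both of our algorithms rest on one iteration, which we consider in two settings.

- **(P)** Assumption II.3 holds, $Y:=X$, and $(x^\star,\lambda^\star)$ is as above.
- **(Q)** $Y:=[0,q]\subseteq X$, $\Lambda:=\{0\}$, $\lambda^\star:=0$, and $x^\star=x(0)$ is the Nash equilibrium on $Y^N$ without coupling constraints.

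Agent $i$ holds $\chi_i=(x_i,\lambda_i)\in Z:=Y\times\Lambda$. We write $\chi_i^\star:=(x_i^\star,\lambda^\star)$ and $\|(y,\lambda)\|_+:=\|y\|+\|\lambda\|$. A bar denotes the average over agents. With $\gamma:=1/(4L^2)$ and $\delta:=\gamma^2/12$, define

$$\begin{aligned}
T_i(y,s,\lambda)&:=P_Y\big[y-\gamma\big(\nabla_1J_i(y,P_X[s-y/N])+\lambda\big)\big],\\
\Psi_i(y,(s,\lambda))&:=\big(T_i(y,s,\lambda),\ (1-\delta)\lambda+\delta P_\Lambda[\lambda+s-b]\big).
\end{aligned}$$

The map $\Psi_i:Y\times Z\to Z$ is $2$-Lipschitz in $(s,\lambda)$ for $\|\cdot\|_+$.

**Theorem II.6.** In setting (P) or (Q), let $N\ge4L$. There are $C>0$ and $\rho\in(0,1)$, depending only on $L$, such that all sequences $\chi_i^k\in Z$ satisfy

$$\|\chi_i^k-\chi_i^\star\|_+\le C\rho^k+C\sum_{j<k}\rho^{k-1-j}(\omega_i^j+\bar\omega^j),$$

where $\omega_i^k:=\|\chi_i^{k+1}-\Psi_i(x_i^k,\bar\chi^k)\|_+$. □

Disturbances enter through their average. One misbehaving agent therefore moves the others by $O(1/N)$, whereas a quadratic Lyapunov estimate gives only $O(1/\sqrt N)$.

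## III. Lower bounds without payments

### A. Truthful protocols compute fixed points

In this section $n=2m$, $b_\ell=1/2$ for $\ell\le m$, and $N$ is a multiple of four.

**Theorem III.1.** For every $M\ge1$ there are $L$ and $C$, depending only on $M$, with the following property. Let $0<\varepsilon\le1/16$ and $N\ge\max\{64M^2,\varepsilon^{-1/4}\}$. Let $f_1,f_2:[0,1]^m\to[0,1]^m$ be $M$-Lipschitz, and put $f:=(f_1+f_2)/2$. There is a random game in $\mathcal G_L$ on which every protocol that is $\varepsilon$-accurate and $\varepsilon$-truthful on $\mathcal G_L$ yields a point $z$ with

$$\mathbb E\|z-f(z)\|\le C\varepsilon^{1/8}.$$

The point $z$ is a fixed function of the output aggregate. Each cost involves at most one of $f_1,f_2$ and can be evaluated with one query to it. It suffices that the protocol be accurate and truthful on the games in $\mathcal G_L$ that satisfy Assumption II.3 with $\lambda_{\max}=4+64M^2$. □

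We combine this with three published lower bounds for randomized algorithms with success probability $2/3$. In the first two, $M,\alpha,c>0$ are absolute constants and $m$ is large.

- **(F1)** [23]. Finding $z$ with $\|z-f(z)\|\le\alpha$, for an $M$-Lipschitz self-map $f$ of $[0,1]^m$, requires $2^{cm}$ queries.
- **(F2)** [24]. If two parties hold $M$-Lipschitz self-maps $f_1$ and $f_2$, the same task for $f=(f_1+f_2)/2$ requires $2^{cm}$ bits.
- **(F3)** [25]. Let $g:\{0,\dots,R\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$, with $y+g(y)$ in the grid for all $y$. Suppose no two vertices of a grid cell carry opposite nonzero values. For fixed $m\ge2$, finding a zero of $g$ requires $\Omega(R^{m-1})$ queries.

**Theorem III.2.**

(i) There are absolute constants $L,\varepsilon_0,N_0,c>0$ such that, for all large $m$ and all $N\ge N_0$ divisible by four, every $\varepsilon_0$-accurate and $\varepsilon_0$-truthful protocol on $\mathcal G_L$ needs at least $2^{cm}$ bits and at least $2^{cm}$ evaluations.

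(ii) For each $m\ge2$ there are $L,\varepsilon_1,c>0$ such that, for $\varepsilon\le\varepsilon_1$ and $N\ge\varepsilon^{-1/4}$ divisible by four, every $\varepsilon$-accurate and $\varepsilon$-truthful protocol on $\mathcal G_L$ needs at least $c\,\varepsilon^{-(m-1)/8}$ evaluations.

Both statements remain true under Assumption II.3, with $\lambda_{\max}$ as in Theorem III.1. □

**Remark III.3.** Suppose an algorithm converges linearly to some GNE of every game in the class of part (i), using one evaluation per agent and iteration. Suppose $N$, the time constant and the prefactor are polynomial in $m$. By Lemma II.5, for large $m$ some agent in some game gains at least $\varepsilon_0/2$ in the limit by using a false cost. Part (i) also covers tokens with no outside value. After halving the tolerance for truthfulness, it covers payments of size at most $\varepsilon_0/4$ as well. Part (ii) rules out a per-agent effort polylogarithmic in $N/\varepsilon$ once $m\ge4$. □

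### B. Proof of Theorem III.1

Half of the agents are large consumers. The others are small consumers, whose demand depends on the shortage suffered by the large ones. The v-GNE rations the small consumers, which weakens this feedback loop. We show in five steps that a truthful protocol cannot do the same.

*1. The games:* write $x_i=(u_i,v_i)\in[0,1]^m\times[0,1]^m$, so the constraint is $\bar u\le\frac12\mathbf 1$. Put $\eta:=\varepsilon^{1/4}$ and $a:=32M^2$. For $s=(s_u,s_v)$, $k\in\{1,2\}$ and $t\in[0,1]$, define

$$p_k(s):=\eta f_k\big(P_{[0,1]^m}[4s_v/\eta]\big),\qquad \pi_{k,t}(s):=(1-t)\mathbf 1+t\,p_k(s),$$

$$Q_t(d,v):=\|d\|^2+a\|v\|^2+a(1-t)\|d-v\|^2,\qquad J^{k,t}((u,v),s):=Q_t(\pi_{k,t}(s)-u,\,v).$$

Thus $\pi_{k,t}$ is the demand and $d:=\pi_{k,t}-u$ is the shortfall. Each component of the demand lies in $[0,\bar\pi_t]$, where $\bar\pi_t:=1-t(1-\eta)$. We call an agent *large* if $t=0$ and *small* if $t=1$. The cost of a large agent does not depend on $k$.

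Partition the agents uniformly at random into sets $H,S_1,S_2$ of sizes $N/2,N/4,N/4$. In the *base game*, the agents in $H$ are large and those in $S_k$ have cost $J^{k,1}$. This is the random game of the theorem.

**Lemma III.4.** For some $L=L(M)$, the base game belongs to $\mathcal G_L$ and satisfies Assumption II.3 with $\lambda_{\max}=4+2a$. The same holds if one agent in $S_k$ has its cost replaced by any $J^{k,t}$. □

*2. Best responses:* fix a feasible profile, with slack $\xi:=\frac12\mathbf 1-\bar u\ge0$. For given $d$, the form $Q_t$ is minimized at $v=\beta_td$, with value $c_t\|d\|^2$, where

$$\beta_t:=\frac{1-t}{2-t},\qquad c_t:=1+a\beta_t.$$

The best response of an agent with demand $\pi$ and current action $(u,v)$ is therefore

$$u^\circ=\min\{\pi,u+N\xi\},\qquad d^\circ=\pi-u^\circ\in[0,\bar\pi_t]^m,\qquad v^\circ=\beta_td^\circ.$$

The cost is quadratic in the agent's own action, so first-order optimality bounds its regret $r$ from below:

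$$r\ge Q_t(d-d^\circ,v-v^\circ)\ge\|d-d^\circ\|^2+\|v-v^\circ\|^2.\tag{3}$$

Now suppose that a set $H'$ of at least $N/2$ agents is large and that its complement $S'$ is small. By the definition of $\xi$,

$$\sum_{i\in H'}d_i=(|H'|-N/2)\mathbf 1+N\xi+\sum_{j\in S'}u_j\ge N\xi.\tag{4}$$

A large agent has $d_i\ge0$ and $d_i-d_i^\circ=\min\{d_i,N\xi\}$. If nonnegative numbers sum to at least $c$, so do their minima with $c$. Hence

$$\sum_{i\in H'}(d_i-d_i^\circ)\ge N\xi.\tag{5}$$

*3. A large agent is rarely rationed:* fix $k$ and draw a test agent uniformly from $S_k$. Let $E_t$ be its expected cost when its cost function is replaced by $J^{k,t}$ and everyone follows the protocol. The expectation includes the random partition.

For $t=0$, the set $H'$ of large agents has size $N/2+1$. Given $H'$ and the two remaining groups, the test agent is uniform in $H'$ and independent of the output. Thus $E_0$ is the expected average cost over $H'$. By (4) and (5),

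$$\sum_{i\in H'}d_i^\circ\le\mathbf 1+\sum_{j\in S'}u_j.$$

A small agent has $u_j^\circ\le\eta\mathbf 1$, so $\langle\mathbf 1,u_j\rangle\le\eta+\sqrt{r_j}$ by (3). A large agent has cost $c_0\|d_i^\circ\|^2+r_i\le c_0\langle\mathbf 1,d_i^\circ\rangle+r_i$. Accuracy and $N\ge1/\eta$ give

$$E_0\le c_0(2/N+\eta+\sqrt\varepsilon)+\varepsilon\le C\eta.\tag{6}$$

*4. Neither is a small agent:* let $h:=1/\lceil\eta^{-2}\rceil\in[\eta^2/2,\eta^2]$, let $t\in\{0,h,\dots,1-h\}$, and put $t':=t+h$. Consider an outcome in which the test agent uses $J^{k,t}$, and let $J=c_t\|d^\circ\|^2+r$ be its cost there. We bound the cost $J'$ that an agent of type $t'$ incurs at the same outcome.

Put $g:=\pi_{k,t}-\pi_{k,t'}$. Its components lie in $[\bar\pi_t-\bar\pi_{t'},\,h]$. Let $B_t$ be the symmetric bilinear form of $Q_t$. Since $Q_{t'}\le Q_t$,

$$J'\le Q_t(d-g,v)=J-2B_t((d,v),(g,0))+Q_t(g,0).$$

Split $(d,v)$ into $(d^\circ,v^\circ)$ and a remainder $e$. Using $(1-t)(1-\beta_t)=\beta_t$ and $0\le d^\circ\le\bar\pi_t\mathbf 1$,

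$$B_t((d^\circ,v^\circ),(g,0))=c_t\langle d^\circ,g\rangle\ge(1-\bar\pi_{t'}/\bar\pi_t)\,c_t\|d^\circ\|^2.$$

By (3), $-2B_t(e,(g,0))\le r+Q_t(g,0)$. Also $Q_t(g,0)\le(1+a)h^2$. Since $1-2(1-y)\le y^2$ for every $y$, we obtain

$$J'\le(\bar\pi_{t'}/\bar\pi_t)^2J+2r+2(1+a)h^2.$$

By Lemma III.4, an agent of type $t'$ may run the protocol as type $t$. Truthfulness and accuracy therefore yield

$$E_{t'}\le(\bar\pi_{t'}/\bar\pi_t)^2E_t+3\varepsilon+2(1+a)h^2\le(\bar\pi_{t'}/\bar\pi_t)^2E_t+C\eta^4.$$

Divide by $\bar\pi_{t'}^2$ and sum over $t$. We have $\bar\pi_0=1$, $\bar\pi_1=\eta$ and

$$\sum_{t'}\bar\pi_{t'}^{-2}\le\eta^{-2}+\frac1{h(1-\eta)\eta}\le5\eta^{-3}.$$

Together with (6), this gives

$$E_1\le\eta^2(E_0+C\eta)\le C\eta^3.\tag{7}$$

So, for each $k$, the expected average cost over $S_k$ in the base game is at most $C\eta^3$.

*5. Reading off the fixed point:* in the base game, let $S:=S_1\cup S_2$. Equations (4) and (5) give

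$$\Big|\sum_{i\in H}d_i^\circ-\sum_{j\in S}u_j\Big|\le\sum_{i\in H}(d_i-d_i^\circ).$$

Since $v_i^\circ=d_i^\circ/2$ on $H$, inequality (3) implies

$$\Big\|\frac1N\sum_{i\in H}v_i-\frac1{2N}\sum_{j\in S}u_j\Big\|\le\frac2N\sum_{i\in H}\sqrt{r_i}.$$

An agent $j\in S_k$ with realized cost $J_j$ satisfies $\|v_j\|\le\sqrt{J_j}$ and $\|u_j-p_k(\sigma_{-j})\|\le\sqrt{J_j}$. Moreover, $\|p_k(\sigma_{-j})-p_k(\sigma)\|\le4M\|v_j\|/N$. By (7), accuracy and Jensen's inequality,

$$\mathbb E\big\|\bar v-\tfrac18(p_1+p_2)(\sigma)\big\|\le C\eta^{3/2}.$$

Set $z:=P_{[0,1]^m}[4\bar v/\eta]$, so that $\frac18(p_1+p_2)(\sigma)=\eta f(z)/4$. Since $f(z)$ lies in the cube,

$$\mathbb E\|z-f(z)\|\le\mathbb E\|4\bar v/\eta-f(z)\|\le C\sqrt\eta=C\varepsilon^{1/8}.\qquad\blacksquare$$

### C. Proof of Theorem III.2

(i) Take $M$ and $\alpha$ from (F1) and (F2). Choose $\varepsilon_0\le1/16$ with $C\varepsilon_0^{1/8}\le\alpha/6$, and put $N_0:=\max\{64M^2,\varepsilon_0^{-1/4}\}$. By Markov's inequality, $\|z-f(z)\|\le\alpha/2$ with probability at least $2/3$. With $f_1=f_2$, (F1) gives the bound on evaluations.

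For the bound on bits, two parties draw the partition with public randomness. The holder of $f_2$ simulates $S_2$, and the holder of $f_1$ simulates everyone else, including the coordinator. They exchange the messages that cross this division. With $O(m)$ further bits for rounded partial sums, they agree on $z$ to within $\alpha/(2M+2)$. Now (F2) applies.

(ii) Given $g$ as in (F3), let $\tilde g$ be its multilinear interpolation and put $f(z):=z+\tilde g(Rz)/R$. This is a $(1+2\sqrt m)$-Lipschitz self-map of the cube, and each value costs at most $2^m$ queries to $g$. On a cell without a zero vertex, the absolute values of the components of $\tilde g$ sum to one, so $\|z-f(z)\|\ge1/(mR)$.

Apply Theorem III.1 with $f_1=f_2=f$ and $R:=\lfloor(6mC\varepsilon^{1/8})^{-1}\rfloor$. With probability at least $2/3$, the cell containing $z$ has a zero vertex, which $2^m$ more queries find. The claim follows from (F3). ∎

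## IV. A self-enforcing protocol without payments

### A. Random quotas

Algorithm 1 imposes a common quota $q$ on all agents. It searches the grid $\mathcal Q:=\{0,h,\dots,1\}^m\times\{1\}^{n-m}$ for a quota under which every rationed resource is almost exhausted. The final choice is random, so that no agent has much influence on it.

> **Algorithm 1** (parameters $h,\theta,K$)
>
> 1. For each $q\in\mathcal Q$, set $Y=[0,q]$ and $y_i=0$, and repeat the following $K$ times. The coordinator broadcasts $\sigma(y)$. Agent $i$ replaces $y_i$ by $T_i(y_i,\sigma(y),0)$, rounded down to multiples of $1/N$, and reports it. Reports that are not such points of $Y$ are replaced by $0$. Let $y(q)$ be the final reports.
> 2. The coordinator sets $\varphi(q):=\min\{\mathbf 1-q,\ b-\sigma(y(q))\}$. It draws $q$ with probability proportional to $e^{-\theta\|\varphi(q)\|}$ and announces it.
> 3. Start from $x=y(q)$ and let $s:=\sigma(y(q))$. For each $\ell\le m$ with $\varphi_\ell(q)=b_\ell-s_\ell$, every agent resets
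> $$x_{i\ell}:=\begin{cases}y_{i\ell}\,b_\ell/s_\ell&\text{if }s_\ell\ge b_\ell,\\ 1-(1-y_{i\ell})(1-b_\ell)/(1-s_\ell)&\text{otherwise.}\end{cases}$$

Step 3 exhausts the rationed resources exactly. This matters because a single agent could seize an average slack as small as $1/N$.

**Theorem IV.1.** There is $C=C(L)$ such that the following holds for $m\ge1$, $\varepsilon\in(0,1)$ and $N\ge Cm\varepsilon^{-2}\ln(2/\varepsilon)$. With a trusted coordinator and suitable parameters, Algorithm 1 is $\varepsilon$-self-enforcing on $\mathcal G_L$. It takes at most $(C/\varepsilon)^{2m}\log N$ rounds, each with at most one evaluation and $O(n\log N)$ bits per agent. □

For $n=2m$, $\varepsilon=\varepsilon_0$ and $N$ a large constant multiple of $m$, the optimal numbers of bits and evaluations are thus both $2^{\Theta(m)}$.

### B. Proof of Theorem IV.1

*1. A good quota exists:* let $y^\star(q)$ be the Nash equilibrium on $[0,q]^N$, and define $\varphi^\star$ from it as in Step 2. Test the variational inequality of $y^\star(q)$ at $\min\{y^\star(q'),q\}$, and symmetrically. Adding the two and using $\|F\|\le L$ gives

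$$\|y^\star(q)-y^\star(q')\|^2\le2L\|q-q'\|.$$

Since $\sigma(y^\star(q))\le q$, the continuous map $q\mapsto q+\varphi^\star(q)$ sends $[0,1]^m\times\{1\}^{n-m}$ into itself. By Brouwer's theorem, $\varphi^\star$ has a zero. Hence $\min_{\mathcal Q}\|\varphi^\star\|\le C\sqrt h$.

*2. One agent has little influence:* let $K$ be minimal with $\rho^K\le1/N$, and let agent $i$ behave arbitrarily. In Theorem II.6, setting (Q), we have $\omega_i^k\le1$ and $\omega_j^k\le1/N$ for $j\ne i$. Thus, for every $q$,

$$\|y_j(q)-y_j^\star(q)\|\le C/N\quad(j\ne i),\qquad\|\varphi(q)-\varphi^\star(q)\|\le C/N.\tag{8}$$

The first bound also holds for $j=i$ if agent $i$ is obedient.

Condition on all reports. By (8), the law of $q$ is within a factor $e^{C\theta/N}$ of its law under obedience, hence within $C\theta/N$ in total variation. Its entropy equals $\theta\,\mathbb E\|\varphi\|+\ln\sum_qe^{-\theta\|\varphi(q)\|}$ and is at most $\ln|\mathcal Q|$. Therefore

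$$\mathbb E\|\varphi(q)\|\le\min_{\mathcal Q}\|\varphi\|+\frac{\ln|\mathcal Q|}\theta\le C\Big(\sqrt h+\frac1N\Big)+\frac{\ln|\mathcal Q|}\theta.\tag{9}$$

*3. The quota cannot be evaded:* apply Step 3 to the reported profile. It moves each $y_j$ by at most $L|\varphi(q)|$ componentwise, and makes the reset constraints tight. On any other coordinate $\ell\le m$ we have $0\le1-q_\ell=\varphi_\ell<b_\ell-s_\ell$. The resulting profile is therefore feasible, and every $y\in\mathcal C_i(x_{-i})$ satisfies $y\le q+L|\varphi(q)|$.

Let $V_i(q)$ be the cost of agent $i$ at $y^\star(q)$. Compare $y$ with $\min\{y,q\}$ and use (8). Every available action then costs at least $V_i(q)-C(\|\varphi(q)\|+1/N)$. Under obedience, the output costs at most $V_i(q)+C(\|\varphi(q)\|+1/N)$.

*4. Choice of parameters:* the function $V_i$ varies by at most $2L$. By (9) and the total variation bound, any deviation gains at most

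$$C_0\Big(\sqrt h+\frac1N+\frac{\ln|\mathcal Q|}\theta+\frac\theta N\Big)$$

for some $C_0=C_0(L)\ge1$. Take $1/h:=\lceil(4C_0/\varepsilon)^2\rceil$ and $\theta:=4C_0\ln|\mathcal Q|/\varepsilon$. Under the assumption on $N$, each of the four terms contributes at most $\varepsilon/4$. The number of rounds is $O(K(1+1/h)^m)$. ∎

## V. Distributed equilibrium seeking with prices

### A. Anchored tracking

The agents now communicate over a strongly connected digraph with self-loops and a doubly stochastic weight matrix $\mathcal W=(w_{ij})$. They know an integer $\tau$ such that $\sum_j|[\mathcal W^\tau]_{ij}-1/N|\le1/2$ for all $i$.

The trackers in [1] are exact because they conserve their sum. For the same reason, they never forget a false message. Algorithm 2 therefore starts with $K$ iterations of restarted averaging, which is inexact but hard to corrupt. It then switches to tracking, and keeps its output within $O(1/N)$ of the point reached in the first phase.

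> **Algorithm 2** (agent $i$; parameters $K,R,C_1$)
>
> Initialize $\chi_i^0=0$. For $k=0,1,\dots$:
>
> 1. Set $e_i:=\chi_i^k$ if $k\le K$, and $e_i:=e_i^{k-1}+\chi_i^k-\chi_i^{k-1}$ otherwise.
> 2. Perform $R$ rounds of $e_i\leftarrow\sum_jw_{ij}e_j$. If $k\le K$, first project each received message on $Z=X\times\Lambda$. Call the result $e_i^k$.
> 3. Set $\chi_i^{k+1}:=\Psi_i(x_i^k,P_Z[e_i^k])$.
>
> The output $(\hat x_i^k,\hat\lambda_i^k)$ at $k\ge K$ is obtained by moving from $\chi_i^K$ toward $\chi_i^k$, stopping at $\chi_i^k$ or after a $\|\cdot\|_+$-distance of $2C_1/N$, whichever comes first.

The algorithm stops at a prescribed iteration $k\ge K$. An operator then averages the reported prices, each projected on $\Lambda$, to obtain $\hat\lambda$. An agent that plays $y$ is billed $\langle\hat\lambda,y-b\rangle$. The operator has no other role.

**Theorem V.1.** Consider a game in $\mathcal G_L$ that satisfies Assumption II.3, with $N\ge4L$. There are $C,C_1>0$ and $\varrho\in(0,1)$ depending only on $L$, and parameters $K\le C\log N$ and $R\le C\tau\log N$, such that the following holds for every $k\ge K$.

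(i) If all agents are obedient, then $\|\hat x_i^k-x_i^\star\|+\|\hat\lambda_i^k-\lambda^\star\|\le C_1\varrho^k$ for all $i$. The sum of the bills tends to zero as $k\to\infty$.

(ii) Suppose a set $\mathcal D$ of agents sends arbitrary messages and plays arbitrary actions in $X$. No member lowers its cost, bill included, by more than $C|\mathcal D|\tau\log N/N$.

For $m=0$, Assumption II.3 is automatic and all bills are zero. □

By Lemma II.5, $O(\log(nN/\varepsilon))$ evaluations per agent give a feasible profile with regret at most $\varepsilon$. The final rescaling changes the bound in (ii) by $O(1/N)$. This applies in particular to the games that require $2^{\Omega(m)}$ evaluations without payments.

### B. Proof of Theorem V.1

*1. Parameters:* take $C$ and $\rho$ from Theorem II.6, setting (P). Put $\varrho:=(1+\rho)/2$ and $C_1:=C(1+4/(\varrho-\rho))$. Let $K$ be minimal with $\varrho^K\le1/N$, so that $\varrho^K\ge1/(2N)$. The diameter of $Z$ is at most $D:=1+L$. Let $R$ be the least multiple of $\tau$ for which

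$$\nu:=2^{-R/\tau}\le\frac1{N\max\{2D,\ 2+6C_1\}}.$$

The maximum row-sum norm is submultiplicative. Hence $R$ obedient rounds preserve the mean and multiply the largest distance from it by at most $\nu$.

*2. Obedient agents:* in this case the projections of messages have no effect, and $\bar e^k=\bar\chi^k$ by induction. Let

$$E_k:=\max_i\|e_i^k-\bar\chi^k\|_+,\qquad M_k:=\max_i\|\chi_i^k-\chi_i^\star\|_+.$$

We claim that $E_k\le\varrho^k$. Suppose this holds before iteration $k$. Since $\omega_i^j\le2E_j$, Theorem II.6 gives $M_j\le C_1\varrho^j$ for all $j\le k$. If $k\le K$, then $E_k\le\nu D\le\varrho^k$. If $k>K$, then

$$E_k\le\nu(E_{k-1}+2M_k+2M_{k-1})\le\nu(2+6C_1)\varrho^k\le\varrho^k.$$

This proves the claim. For $k\ge K$ it follows that $\|\chi_i^k-\chi_i^K\|_+\le2C_1/N$, so the output equals $\chi_i^k$. The bills sum to $N\langle\hat\lambda,\sigma(\hat x^k)-b\rangle$, which tends to zero by complementarity. This proves (i).

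*3. Deviating agents:* for the analysis, assign $\chi_i^k:=\chi_i^\star$ to each $i\in\mathcal D$. Fix $k<K$, and compare the actual averaging rounds with obedient rounds started from $\chi^k$. Let $\Delta_j$ be the norm of the discrepancy at an obedient agent $j$. It is initially zero. All accepted messages lie in $Z$, so one round gives

$$\Delta_j^+\le\sum_{l\notin\mathcal D}w_{jl}\Delta_l+D\sum_{l\in\mathcal D}w_{jl}.$$

By column stochasticity, $\sum_{j\notin\mathcal D}\Delta_j\le D|\mathcal D|R$ after $R$ rounds. Consequently

$$\bar\omega^k\le\frac{D|\mathcal D|}N+2\Big(\frac{D|\mathcal D|R}N+\nu D\Big)\le\frac{C|\mathcal D|R}N.$$

Averaging the bound of Theorem II.6 over the agents gives $\frac1N\sum_j\|\chi_j^K-\chi_j^\star\|_+\le C|\mathcal D|R/N$. Whatever happens later, each obedient output stays within $2C_1/N$ of $\chi_j^K$. Thus $\hat\lambda$ and every realized $\sigma_{-i}$ are within $C|\mathcal D|R/N$ of $\lambda^\star$ and $\sigma_{-i}(x^\star)$.

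*4. The gain:* the action $x_i^\star$ minimizes $J_i(y,\sigma_{-i}(x^\star))+\langle\lambda^\star,y-b\rangle$ over $y\in X$. By step 3, the total cost of a deviating agent is at least this minimum minus $C|\mathcal D|R/N$. By step 2, its total cost when everyone is obedient is at most this minimum plus $C/N$. ∎

## VI. Examples

### A. Example without coupling constraints

Take $n=1$, $m=0$ and $J_i=(x_i-\theta_i-\sigma_{-i}/2)^2+\sigma_{-i}$ with $\theta_i\in[0,1/4]$. The equilibrium satisfies

$$\sigma=\frac{2\sum_j\theta_j}{N+1},\qquad x_j=\frac{2\theta_j+\sigma}{2+1/N}.$$

Let all $\theta_j=1/4$. An agent that behaves as if $\theta_i=0$ and then plays its true best response gains $\frac{N-1}{2(N+1)(2N+1)}$. So, among algorithms without payments that converge to the exact equilibrium, the bound of Theorem V.1(ii) for one deviator is optimal up to the factor $\tau\log N$.

### B. Example with coupling constraints

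Take $n=m=1$, $b=1/2$ and $J_i=\frac12(1-x_i)^2$. Each agent has cost $1/8$ at the v-GNE. If one agent runs the algorithm with $2J_i$, its shortfall becomes $N/(4N-2)\le1/3$, and its true cost is at most $1/18$. Every algorithm that converges to the v-GNE without payments can thus be manipulated for a gain of at least $5/72$, for every $N\ge2$. The boxes are inactive here, so this includes Primal-Dual TRADES.

## VII. Conclusion and Outlook

Strong monotonicity makes GNE seeking easy for obedient agents, but not for agents that may misstate their costs. In the model (1), accurate and truthful protocols without payments need worst-case effort exponential in the number of coupling constraints. With a coordinator and enough agents, exponential effort is also sufficient. Under price responsiveness, charging the multipliers restores distributed linear convergence.

The constant $\varepsilon_0$ is small and we have not optimized it. The hard costs depend nonlinearly on the aggregate, and our lower bounds do not cover quadratic or potential games. We also leave open whether Theorem IV.1 holds without a coordinator, and whether the two algorithms extend to general convex local sets and constraint matrices.

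## Appendix

### A. Proof of Theorem II.6

Since $F$ is $1$-strongly monotone and $2L$-Lipschitz, the map $x\mapsto(T_i(x_i,\sigma(x),\lambda))_i$ is a contraction on $Y^N$ with factor $\sqrt{1-\gamma}\le1-\gamma/2$. Its fixed point is $x(\lambda)$. Likewise, $T_i(\cdot,s,\lambda)$ is a contraction with factor $1-\gamma/2+\gamma L/N\le1-\gamma/4$. Each $T_i$ is $1$-Lipschitz in $s$ and in $\lambda$.

Write $\sigma^k:=\sigma(x^k)$, and define an auxiliary profile by $\tilde x^0:=x^0$ and $\tilde x_i^{k+1}:=T_i(\tilde x_i^k,\sigma^k,\bar\lambda^k)$. Put

$$g_k:=\frac1N\sum_i\|x_i^k-\tilde x_i^k\|,\qquad a_k:=\|\tilde x^k-x(\bar\lambda^k)\|,\qquad c_k:=\|\bar\lambda^k-\lambda^\star\|.$$

Then $\|\sigma^k-\sigma(\tilde x^k)\|\le g_k$ and

$$g_{k+1}\le(1-\gamma/4)g_k+\bar\omega^k.\tag{10}$$

The map $\Phi(\lambda):=P_\Lambda[\lambda+\sigma(x(\lambda))-b]$ fixes $\lambda^\star$. In setting (P), inequality (2) and Assumption II.3 give

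$$\|\Phi(\lambda)-\lambda^\star\|^2\le\|\lambda-\lambda^\star\|^2-\|x(\lambda)-x^\star\|^2\le(1-2\gamma)^2\|\lambda-\lambda^\star\|^2.$$

In setting (Q) this is trivial. The point $\bar\lambda^{k+1}$ is within $\delta(a_k+g_k)+\bar\omega^k$ of $(1-\delta)\bar\lambda^k+\delta\Phi(\bar\lambda^k)$. Since $x(\cdot)$ is $1$-Lipschitz, we obtain

$$\begin{aligned}
c_{k+1}&\le(1-2\delta\gamma)c_k+\delta(a_k+g_k)+\bar\omega^k,\\
a_{k+1}&\le(1-\gamma/2)a_k+g_k+2\delta c_k+\delta(a_k+g_k)+\bar\omega^k.
\end{aligned}$$

Let $V_k:=a_k+2c_k/\gamma$. Since $\delta+2\delta/\gamma\le\gamma/4$,

$$V_{k+1}\le(1-\delta\gamma)V_k+C(g_k+\bar\omega^k).\tag{11}$$

Finally, $\|\sigma^k-\sigma(x^\star)\|+c_k\le g_k+V_k$ and $\chi_i^\star=\Psi_i(x_i^\star,\bar\chi^\star)$. Hence

$$\begin{aligned}
\|x_i^{k+1}-x_i^\star\|&\le(1-\gamma/4)\|x_i^k-x_i^\star\|+g_k+V_k+\omega_i^k,\\
\|\lambda_i^{k+1}-\lambda^\star\|&\le g_k+V_k+\omega_i^k.
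\end{aligned}\tag{12}$$

Inequalities (10)–(12) form a nonnegative triangular linear system in four variables. Its diagonal entries are at most $1-\delta\gamma$. Its other coefficients and its initial values are bounded in terms of $L$. The $k$-th power of its matrix therefore has norm at most $C\rho^k$ with $\rho:=1-\delta\gamma/2$, and the claim follows. ∎

### B. Proofs of technical lemmas

*Proof of Lemma II.5:* each coordinate satisfies $\sigma_\ell(x)\le b_\ell+\sqrt n\,\kappa\le(1+\zeta)b_\ell$, so $x'$ is feasible. Also $\|x_i'-x_i^\dagger\|\le\zeta+\kappa\le2\zeta$.

Given $y\in\mathcal C_i(x'_{-i})$, the action $y':=\min\{y,\ Nb-\sum_{j\ne i}x_j^\dagger\}$ lies in $\mathcal C_i(x^\dagger_{-i})$ and is within $2N\zeta$ of $y$. Since $x^\dagger$ is a GNE,

$$J_i(x_i',\sigma_{-i}(x'))\le J_i(y',\sigma_{-i}(x^\dagger))+4L\zeta\le J_i(y,\sigma_{-i}(x'))+2L(N+3)\zeta.\qquad\blacksquare$$

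*Proof of Lemma III.4:* the maps $p_k$ take values in the unit cube and are $4M$-Lipschitz in $s_v$. The Lipschitz constants of $J^{k,t}$ and $\nabla_1J^{k,t}$ therefore depend only on $M$. Strong convexity follows from $Q_t(d,v)\ge\|d\|^2+\|v\|^2$.

For strong monotonicity, let $\Delta$ denote differences between two profiles and put $w_i:=(-\Delta u_i,\Delta v_i)$. An agent of type $t$ satisfies

$$\langle\Delta F_i,\Delta x_i\rangle=2Q_t(w_i)+2B_t((\Delta\pi_i,0),w_i)\ge\|\Delta u_i\|^2+a\|\Delta v_i\|^2-Q_t(\Delta\pi_i,0).$$

We have $\Delta\pi_i=0$ for the $N/2$ agents in $H$, and $\|\Delta\pi_i\|^2\le\frac{16M^2}N\sum_j\|\Delta v_j\|^2$ for the others. At most one of the latter has $t<1$. Since $N\ge2a$,

$$\sum_iQ_{t_i}(\Delta\pi_i,0)\le\Big(\frac N2+a\Big)\frac{16M^2}N\sum_j\|\Delta v_j\|^2\le\frac a2\sum_j\|\Delta v_j\|^2.$$

Thus $\sum_i\langle\Delta F_i,\Delta x_i\rangle\ge\sum_i(\|\Delta u_i\|^2+\|\Delta v_i\|^2)=2\sum_i\|\Delta x_i\|^2$.

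It remains to check Assumption II.3, with $\lambda_{\max}=4+2a=4c_0$. Under a price $(\lambda_u,0)$, a large agent minimizes $c_0\|d\|^2+\frac12\langle\lambda_u,u\rangle$. For prices in $\Lambda$ it therefore chooses $d=\lambda_u/(4c_0)$. At least half of the agents are large, so $\|x(\lambda)-x(\lambda')\|\ge\|\lambda-\lambda'\|/(6c_0)$ on $\Lambda$.

Finally, suppose $\lambda^\star_\ell>4c_0$. Then no large agent uses resource $\ell$, and every other agent uses at most its demand. This gives $\bar u_\ell\le\eta/2+1/N<1/2$, contradicting complementarity. Hence $\lambda^\star\in\Lambda$. ∎
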